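# The least curvature of first order exact functions for the finite minimax problem

Claude

*Autonomous unpublished manuscript*

The minimization of the maximum of $m$ smooth functions can be replaced by that of a differentiable exact function, computed from the values and gradients of the $m$ functions at the current point. We determine how small the Lipschitz constant of its gradient can be when a single formula must preserve the minimizers and the minimum value of all quadratic problems whose Hessians have eigenvalues in $[\alpha,\beta]$, where $\alpha<\beta$ and $\beta>0$. The least constant is $c(\beta-\alpha)\sqrt{\ln m}+O(\max(|\alpha|,\beta))$, where $c\approx1.873$ is given by the zero of a confluent hypergeometric function. The lower bound holds in every dimension, allows auxiliary variables, and uses only problems satisfying the usual linear independence assumption. The upper bound is achieved by an explicit function, which is exact also for nonquadratic data with the same Hessian bounds. The same estimate holds for the minimization of the largest eigenvalue of an $m\times m$ matrix.

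*Key words:* Minimax problems, exact penalty functions, smoothing, lower bounds, martingales, eigenvalue optimization.

## 1. Introduction

The finite minimax problem

$$\min_{x\in\mathbb R^n}\phi(x),\qquad \phi(x):=\max_{1\le i\le m}f_i(x),\tag{1}$$

has smooth data and a nonsmooth objective. Chebyshev approximation and worst case design lead to instances in which $m$ is very large. It is therefore useful to know how a smooth reformulation of (1) must deteriorate as $m$ grows.

For approximate reformulations this is well understood. The log-sum-exp function approximates $\phi$ within $\delta$ at the cost of a curvature of order $(\ln m)/\delta$ (see [1, 18]). Samakhoana and Grimmer [21] show that it is optimal, up to a small constant factor, among convex smoothings of the max function in the maximum norm.

Exact reformulations avoid the factor $1/\delta$ by using the gradients of the data as well as their values. They originate in the differentiable exact penalty functions and exact augmented Lagrangians of nonlinear programming [8, 12, 13]; see [11] for a recent implementation. For problem (1), Di Pillo, Grippo and Lucidi [9] constructed a continuously differentiable function of $x$ and of one auxiliary variable, which has the minimizers and the minimum value of $\phi$ under a linear independence assumption. One of their thresholds for the penalty parameter contains the factor $1/m^2$, and they report that this parameter was harder to choose when $m$ was much larger than $n$.

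This raises the question whether a dependence on $m$ is inherent in such constructions. The bounds for approximate smoothings do not apply, since an exact function need not be close to $\phi$. Nor does exactness by itself force such a dependence. The Moreau envelope of $\phi$ is exact, and the Lipschitz constant of its gradient is independent of $m$ (see, for instance, [10]), but each of its values requires the solution of another nonlinear minimax problem. To our knowledge, no lower bound has been given for exact functions computed from first derivatives at one point.

We answer the question up to an additive constant. Consider any formula that involves $x$, the values $f_i(x)$, the gradients $\nabla f_i(x)$ and possibly auxiliary variables. Require it to be exact for the quadratic problems with $\alpha I\preceq\nabla^2f_i\preceq\beta I$, where $\alpha<\beta$ and $\beta>0$; its parameters may depend on $n,m,\alpha,\beta$, but not on the individual problem. We prove that the least Lipschitz constant of the gradient that can be guaranteed in this way is

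$$K_m=\frac{\beta-\alpha}{2r_0}\sqrt{\ln m}+O(\max(|\alpha|,\beta)),$$

where $r_0^2$ is the positive zero of Tricomi's function $U(-\frac12,\frac34,\cdot)$. Thus the curvature must grow with $m$, even for strongly convex problems in one variable in which at most two functions are active at any point.

The proofs borrow from two other areas. From prediction with expert advice we take the random sign argument of [3] and a regularizer of root-logarithmic type [17], conjugate to the potential used in [15, 16]. From the theory of sharp martingale inequalities we take the use of a special function that both certifies a bound and defines the extremal stopping time [6].

In Section 2 we formulate the question precisely. In Section 3 we construct an exact function and study its stationary points and minimizers; in Section 4 we bound its curvature. In Section 5 we prove the matching lower bound. Section 6 extends the result to the largest eigenvalue.

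## 2. Problem formulation and assumptions

We fix numbers $\alpha<\beta$ with $\beta>0$, and we set

$$L:=\tfrac12(\beta-\alpha),\qquad\gamma:=\tfrac12(\alpha+\beta),\qquad\sigma:=\max(|\alpha|,\beta).$$

The following assumption is in force for all the problems of the form (1) considered below.

**Assumption 1.** The functions $f_i$ are twice continuously differentiable, and $\alpha I\preceq\nabla^2f_i(x)\preceq\beta I$ for all $x\in\mathbb R^n$.

We write $f:=(f_1,\dots,f_m)^T$ and $\nabla f:=(\nabla f_1,\dots,\nabla f_m)$. The unit simplex of $\mathbb R^m$ is denoted by $\Delta$ and its vertices by $e_i$. Norms without a subscript are Euclidean. A point $x$ is *critical* if there is $\lambda\in\Delta$ such that

$$\nabla f(x)\lambda=0,\qquad\lambda^Tf(x)=\phi(x).$$

Every local minimizer of $\phi$ is critical.

A problem is *quadratic* if the Hessians $\nabla^2f_i$ are constant. It is *regular* if $\phi(x)\to\infty$ as $\|x\|\to\infty$ and if, at every $x$, the vectors

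$$\begin{pmatrix}\nabla f_i(x)\\-1\end{pmatrix},\qquad i\text{ such that }f_i(x)=\phi(x),\tag{2}$$

are linearly independent. Regular problems satisfy Assumptions 1 and 2 of [9].

**Definition 2.1.** A *first order formula* is a map $\Phi:\mathbb R^n\times\mathbb R^m\times\mathbb R^{n\times m}\times W\to\mathbb R\cup\{+\infty\}$, where $W$ is any nonempty set. It associates with $f$ the functions

$$P_f(x,w):=\Phi(x,f(x),\nabla f(x),w),\qquad\underline P_f(x):=\inf_{w\in W}P_f(x,w).$$

The formula is *exact for* $f$ if $\underline P_f(x)\ge\inf\phi$ for all $x$, with equality at every global minimizer of $\phi$.

No continuity of $\Phi$ is required. The variable $w$ may represent an epigraph variable, slack variables or multipliers.

We denote by $K_m$ the infimum of the numbers $K$ for which there is a real valued first order formula with the following property: for every regular quadratic problem, the formula is exact and $P_f(\cdot,w)$ has a $K$-Lipschitz gradient for each $w$. The restriction to quadratic problems removes the third derivatives, which would otherwise enter the Hessian of $P_f$. Their contribution is estimated in Theorem 4.2.

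Both bounds on $K_m$ depend on the function

$$\psi(r):=U(-\tfrac12,\tfrac34,r^2),\qquad r>0,$$

where $U$ is Tricomi's confluent hypergeometric function.

**Proposition 2.2.** *The function $\psi$ satisfies*

$$2r\psi''+(1-4r^2)\psi'+4r\psi=0.\tag{3}$$

*Moreover $\psi'>1$, $\psi''<0$, and $r\psi'(r)-\psi(r)\to0$ as $r\to\infty$. The function has a unique zero $r_0>0$, and*

$$r-r_0\le\psi(r)\le r\qquad\text{for }r\ge r_0.\tag{4}$$

**Proof.** We use standard properties of $U$ [19, Chapter 13]. Equation (3) is Kummer's equation in the variable $r^2$. The differentiation formula and the integral representation of $U$ give

$$\psi'(r)=rU(\tfrac12,\tfrac74,r^2)=\frac1{\sqrt\pi}\int_0^\infty \mathrm e^{-t}t^{-1/2}(1+t/r^2)^{1/4}\,dt.$$

Hence $\psi'>1$, $\psi''<0$ and $\psi'(r)=1+O(r^{-2})$ as $r\to\infty$. We also have $\psi(r)=r+O(r^{-1})$ as $r\to\infty$, and $\psi(0+)=\Gamma(\frac14)/\Gamma(-\frac14)<0$. The assertions follow; for (4), note that $\psi(r)-r$ increases to zero. □

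Summing the series for $U$ gives $r_0\approx0.267$. This numerical value is not used in the proofs.

## 3. An exact function and its stationary points

The exact function will be the value of a maximization problem on $\Delta$ in which a weight $h(\lambda)$ appears. We build the weight from two scalar functions.

The first is defined parametrically by

$$t(r):=\frac{r\psi'(r)-\psi(r)}{r_0\psi'(r_0)},\qquad\chi(t(r)):=\frac1{r_0}\left(1-\frac{\psi'(r)}{\psi'(r_0)}\right).$$

Let $A:=1/(r_0\psi'(r_0))$. Then $t'(r)=Ar\psi''(r)<0$, $t(r_0)=1$ and $t(\infty)=0$. Thus $\chi$ is smooth on an open interval containing $(0,1]$, and

$$\chi(1)=0,\qquad\chi'(t(r))=-\frac1r<0,\qquad\chi''(t(r))=\frac1{Ar^3\psi''(r)}<0.$$

By (3) we obtain

$$\chi+\frac{2\chi'^2}{|\chi''|}+\frac{4t}{|\chi'|}=\frac1{r_0}-A\left[\psi'+2r\psi''-4r^2\psi'+4r\psi\right]=\frac1{r_0}.\tag{5}$$

The second function $\vartheta:\mathbb R\to[1,\infty)$ is defined by

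$$\vartheta(s):=\mathrm e^{p^2},\qquad\text{where }s=2\int_0^p\mathrm e^{q^2}dq.$$

It satisfies $\vartheta(0)=1$, $\vartheta'(s)=p$ and $\vartheta''=1/(2\vartheta)$. We set

$$\Theta(\lambda):=\frac1m\sum_{i=1}^m\vartheta(m\lambda_i),\qquad T:=\Theta(e_1).$$

As $\Theta$ is convex and symmetric, we have $1\le\Theta\le T$ on $\Delta$. Let $p=\vartheta'(m)$. Then $\vartheta(m)\le1+mp$, and if $p\ge\frac12$ we have $m\ge\mathrm e^{(p-1/2)^2}$. Therefore

$$T\le1+p\le\tfrac32+\sqrt{\ln m}.\tag{6}$$

Furthermore, the Cauchy–Schwarz inequality gives, for every $u\in\mathbb R^m$,

$$\|u\|_1^2\le\sum_{i=1}^m\frac{2\vartheta(m\lambda_i)}m\,\sum_{i=1}^m\frac{mu_i^2}{2\vartheta(m\lambda_i)}=2\Theta(\lambda)\,u^T\nabla^2\Theta(\lambda)u.\tag{7}$$

We can now define the weight

$$h(\lambda):=2\sigma+LT\chi(\Theta(\lambda)/T).$$

**Proposition 3.1.** *For all $\lambda\in\Delta$ we have $h(\lambda)\ge2\sigma$, with equality at the vertices, and $\nabla^2h(\lambda)$ is negative definite. Moreover, for all $u\in\mathbb R^m$,*

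$$h(\lambda)+2|\nabla h(\lambda)^Tu|+2L\|u\|_1+\tfrac12u^T\nabla^2h(\lambda)u\le2\sigma+\frac{LT}{r_0}.\tag{8}$$

**Proof.** Let $t=\Theta(\lambda)/T$, $a=|\nabla\Theta(\lambda)^Tu|$ and $b=\|u\|_1$, and evaluate $\chi$ and its derivatives at $t$. We have $|\nabla h^Tu|=L|\chi'|a$ and, by (7),

$$u^T\nabla^2h\,u=-\frac LT|\chi''|a^2-L|\chi'|\,u^T\nabla^2\Theta\,u\le-\frac LT|\chi''|a^2-\frac{L|\chi'|}{2Tt}b^2.$$

The first assertions follow from this and the properties of $\chi$. The left hand side of (8) is at most

$$2\sigma+L\left[T\chi+\left(2|\chi'|a-\frac{|\chi''|}{2T}a^2\right)+\left(2b-\frac{|\chi'|}{4Tt}b^2\right)\right].$$

Maximizing over $a$ and $b$ and using (5), we obtain (8). □

The function we study is

$$P(x):=\max_{\lambda\in\Delta}\ell(x,\lambda),\qquad\ell(x,\lambda):=\lambda^Tf(x)-\frac{\|\nabla f(x)\lambda\|^2}{2h(\lambda)}.\tag{9}$$

It is given by a first order formula without auxiliary variables. If $h$ were constant, (9) would be the dual of the subproblem of the linearization method [10, 20].

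We use the notation

$$d(x,\lambda):=-\frac{\nabla f(x)\lambda}{h(\lambda)},\qquad H(x,\lambda):=\sum_{i=1}^m\lambda_i\nabla^2f_i(x),$$

and we omit the arguments when they are clear.

**Proposition 3.2.** *The function $\ell(x,\cdot)$ is concave on $\Delta$, and $P$ is continuously differentiable. For every maximizer $\lambda$ in (9), with $d=d(x,\lambda)$, we have*

$$\nabla P(x)=-(hI-H)d,\qquad\|\nabla P(x)\|\ge\sigma\|d\|,\tag{10}$$

$$\phi(x+d)+\tfrac12\sigma\|d\|^2\le P(x)\le\phi(x)-\sigma\|d\|^2.\tag{11}$$

**Proof.** Differentiation gives $\nabla_x\ell=-(hI-H)d$ and

$$\nabla_\lambda\ell=f+\nabla f^Td+\tfrac12\|d\|^2\nabla h,$$

$$u^T\nabla^2_\lambda\ell\,u=-\frac1h\|\nabla f\,u+(\nabla h^Tu)d\|^2+\tfrac12\|d\|^2u^T\nabla^2h\,u.$$

Thus $\ell(x,\cdot)$ is concave, and its Hessian is negative definite wherever $d\ne0$. If there are two maximizers, then $\ell$ is constant on the segment joining them, so that $d=0$ on this segment. Hence either the maximizer is unique or $\nabla_x\ell=0$ at all maximizers.

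In both cases $\nabla_x\ell$ takes a single value on the set of maximizers. By Danskin's theorem [5], $P$ is differentiable and this value is its gradient. The gradient is continuous, because limits of maximizers are maximizers. As $hI-H\succeq\sigma I$, we get (10).

The second inequality in (11) follows from $P(x)=\lambda^Tf(x)-\frac12h\|d\|^2$. For the first, note that $\lambda^T(f+\nabla f^Td)=P(x)-\frac12h\|d\|^2$. The optimality condition $\nabla_\lambda\ell^T(e_i-\lambda)\le0$ therefore reads

$$f_i(x)+\nabla f_i(x)^Td+\tfrac12\|d\|^2\left[h(\lambda)+\nabla h(\lambda)^T(e_i-\lambda)\right]\le P(x).$$

By concavity, the term in brackets is at least $h(e_i)=2\sigma$. By Assumption 1 we have $f_i(x+d)\le f_i(x)+\nabla f_i(x)^Td+\frac12\sigma\|d\|^2$, and this completes the proof. □

We can now relate $P$ to problem (1).

**Theorem 3.3.** *Under Assumption 1:*

(a) *$\nabla P(x)=0$ if and only if $x$ is critical, and in this case $P(x)=\phi(x)$;*

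(b) *$\inf P=\inf\phi$, and the two functions have the same global minimizers;*

(c) *the two functions have the same local minimizers.*

**Proof.** If $\nabla P(x)=0$, then $d=0$ by (10). Hence $\nabla f(x)\lambda=0$ and, by (11), $\lambda^Tf(x)=P(x)=\phi(x)$. Conversely, if $x$ is critical with multiplier $\lambda^*$, then $P(x)\ge\ell(x,\lambda^*)=\phi(x)$, and (11) gives $d=0$. This proves (a). Assertion (b) follows from (a) and (11).

Let $x^*$ be a local minimizer of $P$. Near $x^*$ we have $\phi(x)\ge P(x)\ge P(x^*)=\phi(x^*)$. Now let $x^*$ be a local minimizer of $\phi$. By (a) and (10), $d\to0$ as $x\to x^*$. Hence, near $x^*$, we have $P(x)\ge\phi(x+d)\ge\phi(x^*)=P(x^*)$. □

## 4. Curvature of P

In this section the functions $f_i$ are three times continuously differentiable. We set

$$M(x):=\max_i\max_{\|v\|=\|\tilde v\|=1}|D^3f_i(x)[v,v,\tilde v]|,\qquad\bar K:=3\sigma+\frac{LT}{r_0}.$$

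The essential point is an upper bound on the second derivative of $\ell$ with respect to $x$ and $\lambda$ jointly, in which the variation of $\lambda$ does not appear.

**Proposition 4.1.** *Let $\lambda\in\Delta$, $v\in\mathbb R^n$ and $u\in\mathbb R^m$, with $\sum_iu_i=0$. Then*

$$\frac{d^2}{dt^2}\ell(x+tv,\lambda+tu)\Big|_{t=0}\le(\bar K+M(x)\|d\|)\|v\|^2,\tag{12}$$

$$v^T\nabla_x^2\ell(x,\lambda)v\ge-(\tfrac32\sigma+M(x)\|d\|)\|v\|^2.\tag{13}$$

**Proof.** We denote by dots the derivatives at $t=0$. Let $g:=\nabla f\,\lambda=-hd$ and $H_u:=\sum_iu_i\nabla^2f_i(x)$. Then

$$\dot g=Hv+\nabla f\,u,\qquad d^T\ddot g=2d^TH_uv+D,\qquad D:=\sum_{i=1}^m\lambda_iD^3f_i(x)[v,v,d].$$

Letting $q:=\dot g+\dot hd$, we have

$$\frac{d^2}{dt^2}\,\frac{\|g\|^2}{2h}=\frac{\|q\|^2}h-d^T\ddot g-\tfrac12\|d\|^2\ddot h.$$

The second derivative of $\lambda^Tf$ is $v^THv+2v^T\nabla f\,u$. Substituting $\nabla f\,u=q-\dot hd-Hv$, we obtain

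$$\ddot\ell=-v^THv+\left(2v^Tq-\frac{\|q\|^2}h\right)-2\dot h\,v^Td+2d^TH_uv+\tfrac12\|d\|^2\ddot h+D.\tag{14}$$

By homogeneity and continuity it suffices to take $\|v\|=1$. The first term of (14) is at most $\sigma$, the second is at most $h$, and $|D|\le M(x)\|d\|$. As $\sum_iu_i=0$, Assumption 1 gives

$$|d^TH_uv|=\Big|\sum_{i=1}^mu_i\,d^T(\nabla^2f_i(x)-\gamma I)v\Big|\le L\|d\|\,\|u\|_1.\tag{15}$$

Therefore (12) follows from (8), applied to the vector $\|d\|u$.

For $u=0$, equation (14) becomes $\ddot\ell=v^THv-\|Hv\|^2/h+D$. Since $\|H\|\le\sigma$ and $h\ge2\sigma$, this gives (13). □

**Theorem 4.2.** *Under Assumption 1:*

(a) *if the problem is quadratic, then $\nabla P$ is $\bar K$-Lipschitz on $\mathbb R^n$;*

(b) *if $f$ is three times continuously differentiable and $K>\bar K+M(\bar x)\|\nabla P(\bar x)\|/\sigma$, then $\nabla P$ is $K$-Lipschitz in a neighborhood of $\bar x$.*

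**Proof.** In case (a), inequality (12) shows that $\ell(x,\lambda)-\frac12\bar K\|x\|^2$ is jointly concave on $\mathbb R^n\times\Delta$. Partial maximization preserves concavity, so that $P-\frac12\bar K\|\cdot\|^2$ is concave. By (13), $P+\frac12\bar K\|\cdot\|^2$ is a maximum of convex functions. These two properties imply that $\nabla P$ is $\bar K$-Lipschitz.

In case (b), the maximizers of $\ell(\bar x,\cdot)$ form a compact convex set, on which $\|d\|\le\|\nabla P(\bar x)\|/\sigma$ by (10). We can therefore choose a compact convex neighborhood $\Delta_0$ of this set in $\Delta$, and an open ball $\mathscr U$ around $\bar x$, such that $\bar K+M\|d\|\le K$ on $\mathscr U\times\Delta_0$. After shrinking $\mathscr U$, all maximizers for $x\in\mathscr U$ lie in $\Delta_0$. The preceding argument then applies on $\mathscr U\times\Delta_0$. □

In particular, the contribution of the third derivatives vanishes at critical points. The constant $\bar K$ does not depend on $n$, on the size of the gradients, or on how close the vectors (2) are to being dependent.

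## 5. A lower bound on the curvature

A first order formula cannot distinguish two problems with the same values and gradients at the current point. We can therefore let $x$ perform a random walk and change the Hessians at every step. A bound on the curvature limits the expected growth of the formula along the walk, while exactness forces it to stay above the minimum value of every problem it could be describing. We show that these requirements conflict when the bound is too small.

We first choose the time at which the walk stops. Let $B$ be a standard Brownian motion started at zero, and let

$$J_t:=\left(\int_0^tB_\xi^2\,d\xi\right)^{1/2}.$$

In the clock $J_t^2$, the process $B_t^2/2$ is a Bessel process of dimension $3/2$. The next proposition thus belongs to the circle of results in [6, 7]; we include a proof in the form we need.

**Proposition 5.1.** *For every $\kappa<1/(\sqrt8\,r_0)$ there is a bounded stopping time $\tau\ge1$ such that $\mathbb EJ_\tau>\kappa\,\mathbb E\tau$.*

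**Proof.** Let $R_t:=B_t^2/(\sqrt8J_t)$ and $\bar\tau:=\inf\{t\ge1:R_t\le r_0\}$. The event $E:=\{R_1>r_0\}$ contains a nonempty open set of paths, and so has positive probability. For $t\ge1$ define

$$Z_t:=\mathbf 1_E\,J_{t\wedge\bar\tau}\,\psi(R_{t\wedge\bar\tau}).$$

We have $dJ=\sqrt2R\,dt$. By Itô's formula, on $E$ and before time $\bar\tau$,

$$dZ=\frac1{\sqrt8}\left[2R\psi''+(1-4R^2)\psi'+4R\psi\right]dt+\frac1{\sqrt2}B\psi'\,dB.$$

The drift vanishes by (3), and $\psi'$ is bounded on $[r_0,\infty)$. Thus $Z$ is a nonnegative martingale, with mean $z_0\in(0,\infty)$. By (4) on $E$, and by the definition of $E$ on its complement,

$$\frac{B_{t\wedge\bar\tau}^2}{\sqrt8}-r_0J_{t\wedge\bar\tau}\le Z_t\le\frac{B_{t\wedge\bar\tau}^2}{\sqrt8}.\tag{16}$$

Suppose that $\mathbb E\bar\tau<\infty$. Then $\sup_tB_{t\wedge\bar\tau}^2$ is integrable by Doob's inequality, and $Z_t\to0$ almost surely because $\psi(r_0)=0$. By (16) and dominated convergence, this contradicts $z_0>0$. Hence $\mathbb E(t\wedge\bar\tau)\to\infty$.

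The first inequality in (16) gives

$$r_0\,\mathbb EJ_{t\wedge\bar\tau}\ge\mathbb E(t\wedge\bar\tau)/\sqrt8-z_0,$$

so that we can take $\tau=t\wedge\bar\tau$ with $t$ large. □

Let $\mu_N$ denote the expected maximum of $N$ independent standard normal variables.

**Proposition 5.2.** *Let $N\ge2$ and $\kappa<\mu_N/(\sqrt8\,r_0)$. There exist a step $s>0$, an integer $k_0$, deterministic signs $\xi_{jk}\in\{-1,1\}$, and, relative to some filtration:*

(i) *a random walk with $X_0=0$, whose increments $\delta_k:=X_{k+1}-X_k$ equal $\pm s$ with conditional probability $\frac12$;*

(ii) *a stopping time $\nu$ with $1\le\nu\le k_0$,*

*such that*

$$\mathbb E\max_{1\le j\le N}\sum_{k<\nu}\xi_{jk}X_k\delta_k>\kappa s^2\,\mathbb E\nu.\tag{17}$$

**Proof.** By Proposition 5.1 there is a stopping time $1\le\tau\le t_0$ with $\mu_N\mathbb EJ_\tau>\kappa\,\mathbb E\tau$. Let $\tau_0=0$, and let $\tau_{k+1}$ be the first time after $\tau_k$ at which $|B-B_{\tau_k}|=s$. We use the Brownian filtration at the times $\tau_k$, and we set

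$$X_k:=B_{\tau_k},\qquad k_0:=\lceil2t_0/s^2\rceil,\qquad\nu:=k_0\wedge\min\{k:\tau_k\ge\tau\}.$$

The differences $\tau_{k+1}-\tau_k$ are independent, with mean $s^2$ and variance $\frac23s^4$. By Kolmogorov's inequality, $\max_{k\le k_0}|\tau_k-ks^2|\to0$ in probability as $s\to0$. By continuity of the paths it follows that, in probability,

$$s^2\nu\to\tau,\qquad s^2\sum_{k<\nu}X_k^2\to J_\tau^2>0,\qquad s\max_{k<\nu}|X_k|\to0.$$

As $s^2\nu$ is bounded, we also have $s^2\mathbb E\nu\to\mathbb E\tau$.

Now take the $\xi_{jk}$ to be independent fair signs, independent of $B$. Given $B$, the $N$ sums in (17) are independent and centered, with variance $s^2\sum_{k<\nu}X_k^2$. Lindeberg's theorem applies to them, and the normalized sums are uniformly integrable because they have unit variance. Hence the conditional expectation of their maximum converges in probability to $\mu_NJ_\tau$.

This conditional expectation is nonnegative. By Fatou's lemma, (17) holds for small $s$ on average over the signs, and therefore for some choice of them. □

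The next proposition allows us to use regular problems only. From now on $v\in\mathbb R^n$ is a fixed unit vector.

**Proposition 5.3.** *Let $\bar x\in\mathbb R^n$, $s>0$ and $y,b\in\mathbb R^m$, where $y$ has distinct components. For $c\in\mathbb R^m$ define*

$$f_i^c(x):=y_i+b_iv^T(x-\bar x)+\tfrac12c_i\|x-\bar x\|^2.\tag{18}$$

*For almost every $c$, the vectors (2) are linearly independent at every $x$, and each of the vectors $f^c(\bar x\pm sv)$ has distinct components.*

**Proof.** Only one function is active at $\bar x$. Fix an index set $\mathscr I$ with at least two elements, and an index $j\in\mathscr I$. The map

$$(x,c)\mapsto\left(f_i^c(x)-f_j^c(x)\right)_{i\in\mathscr I\setminus\{j\}}$$

is a submersion on $\{x\ne\bar x\}$, as one sees by differentiating with respect to $c$. By the transversality theorem [14], for almost every $c$, zero is a regular value of the corresponding map of $x$. This is the required independence at the points whose active set is $\mathscr I$. There are finitely many sets $\mathscr I$, and the last assertion excludes only finitely many hyperplanes. □

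We can now prove the lower bound. Only finitely many problems are needed, and only points close to their solutions.

**Theorem 5.4.** *Let $n\ge1$, $m\ge5$, $N=\lfloor(m-1)/2\rfloor$, $\rho>0$ and*

$$K<\frac{L\mu_N}{\sqrt2\,r_0}-\beta.$$

*There exist a number $s>0$ and a finite family $\mathscr Q$ of regular quadratic problems with the following property. If a first order formula is exact for every member of $\mathscr Q$, then there are $f\in\mathscr Q$ and $x\in\mathbb R^n$ such that $\underline P_f(x)$ is finite and*

$$\underline P_f(x+sv)+\underline P_f(x-sv)-2\underline P_f(x)>Ks^2.\tag{19}$$

*The points $x$ and $x\pm sv$ can be taken within distance $\rho$ of every global minimizer of $\phi$.*

**Proof.** Choose $\kappa<\mu_N/(\sqrt8\,r_0)$ with $2L\kappa>K+\beta$, and take $s$, $k_0$, $\xi_{jk}$, $X_k$ and $\nu$ from Proposition 5.2. Let $\eta>0$ satisfy

$$\eta(1+k_0^2s^2)<\tfrac12(2L\kappa-K-\beta)s^2.\tag{20}$$

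To each index $i=2,\dots,m$ assign a label $j(i)\in\{1,\dots,N\}$ and a sign $\omega_i=\pm1$, in such a way that all $2N$ pairs occur. Set $\omega_1=0$.

*Construction of $\mathscr Q$.* A node of depth $k\le k_0$ is a sequence of $k$ steps $\pm s$; we denote their sum by $X$. To each node we attach vectors $y,b\in\mathbb R^m$, where $y$ has distinct components. These define the problems (18) with $\bar x=Xv$.

At the root we take $y_1=0$, distinct numbers $y_2,\dots,y_m\in(-\eta,0)$, and $b_i=\omega_i\sigma k_0s$. At each node we select the following vectors in $(\alpha,\beta)^m$, outside the null set of Proposition 5.3:

(i) a vector $\tilde c$ with positive components;

(ii) if $k<k_0$, a vector $c$ with $c_1>0$ and $|c_i-(\gamma-L\xi_{j(i)k})|<\eta$ for $i\ge2$.

The successor reached by the step $\delta=\pm s$ receives the values and slopes of $f^c$ at $(X+\delta)v$, that is,

$$y_i+b_i\delta+\tfrac12c_is^2\qquad\text{and}\qquad b_i+c_i\delta.\tag{21}$$

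Let $\mathscr Q$ consist of all the problems $f^{\tilde c}$ and $f^c$. They satisfy Assumption 1. They are regular by Proposition 5.3, since in each of them $f_1$ is strongly convex.

Let $\Phi$ be exact on $\mathscr Q$, and at each node define

$$V:=\inf_{w\in W}\Phi(Xv,y,vb^T,w).$$

This is the value $\underline P_f(Xv)$ for the problems of that node, and also for the problem $f^c$ of its predecessor. We write $V_k$ for the value at the node reached by the walk after $k$ steps.

*A lower estimate of $V_k$.* Let $A_i:=y_i-b_iX$. As $\tilde c>0$, we have

$$f_i^{\tilde c}(x)\ge A_i+b_iv^Tx\qquad\text{for all }x.$$

Each step changes $b_i$ by less than $\sigma s$, so that for $i\ge2$ the slope $b_i$ keeps the sign $\omega_i$. Hence, for each $x$ and each label $j$, some index $i$ with label $j$ satisfies $b_iv^Tx\ge0$. Exactness for $f^{\tilde c}$ then gives

$$V\ge\min_x\max_if_i^{\tilde c}(x)\ge\max_j\min_{i:\,j(i)=j}A_i.$$

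By (21), a step $\delta$ changes $A_i$ by $-c_i(X\delta+\frac12s^2)$. Using (ii) and $|X\delta|\le k_0s^2$, we obtain

$$V_k\ge L\max_j\sum_{l<k}\xi_{jl}X_l\delta_l-\gamma\sum_{l<k}X_l\delta_l-\tfrac12\beta ks^2-\eta(1+k_0^2s^2).$$

The second sum is a martingale. Therefore (17), (20) and $\nu\ge1$ yield

$$\mathbb EV_\nu\ge(L\kappa-\tfrac12\beta)s^2\,\mathbb E\nu-\eta(1+k_0^2s^2)>\tfrac12Ks^2\,\mathbb E\nu.\tag{22}$$

*An upper estimate of $V_k$.* At the root we have $f_1^{\tilde c}\ge0$ and $\max_if_i^{\tilde c}(0)=0$. Thus the origin is a global minimizer of this problem, and exactness gives $V_0=0$.

Suppose that (19) fails for $f=f^c$ and $x=Xv$ at every node of depth less than $k_0$ where $V$ is finite. The values $V^\pm$ at the successors of such a node then satisfy

$$V^++V^-\le2V+Ks^2.$$

As no value is $-\infty$, induction shows that all values are finite. It follows that $V_k-\frac12Kks^2$ is a supermartingale. Hence $\mathbb EV_\nu\le\frac12Ks^2\mathbb E\nu$, which contradicts (22). This proves (19).

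*Localization.* Replace $s$ by $\theta s$ and each $f\in\mathscr Q$ by $\theta^2f(\cdot/\theta)$, where $\theta>0$. This preserves the Hessians and regularity. If $\Phi$ is exact on the new family, then $\theta^{-2}\Phi(\theta x,\theta^2y,\theta G,w)$ is exact on the old one, so that (19) is inherited. All the nodes and all the global minimizers lie in a ball whose radius is proportional to $\theta$. Taking $\theta$ small proves the last assertion. □

If (19) holds, the same inequality holds for $P_f(\cdot,w)$ whenever $P_f(x,w)$ is sufficiently close to $\underline P_f(x)$. The large curvature is therefore found at nearly optimal values of the auxiliary variables.

The theorem applies in particular to the penalty function of [9], extended by $+\infty$ outside its domain. Since $\mathscr Q$ is finite, we can choose one barrier level that exceeds $\phi$ on all the neighborhoods in question. By [9, Theorems 3.1 and 4.1], every sufficiently small value of the penalty parameter then gives a formula that is exact on $\mathscr Q$.

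Combining the two bounds, we obtain the main result.

**Theorem 5.5.** *There is an absolute constant $C$ such that, for all $n,m\ge1$ and all $\alpha<\beta$ with $\beta>0$,*

$$\left|K_m-\frac{\beta-\alpha}{2r_0}\sqrt{\ln m}\right|\le C\max(|\alpha|,\beta).$$

**Proof.** Theorems 3.3 and 4.2, together with (6), give

$$K_m\le3\sigma+\frac L{r_0}\left(\tfrac32+\sqrt{\ln m}\right).$$

If $P_f(\cdot,w)$ has a $K$-Lipschitz gradient for every $w$, then

$$P_f(x+sv,w)+P_f(x-sv,w)\le2P_f(x,w)+Ks^2.$$

Taking infima over $w$, we see that (19) cannot hold. By Theorem 5.4, for $m\ge5$,

$$K_m\ge\frac{L\mu_N}{\sqrt2\,r_0}-\beta.$$

Finally, $\mu_N-\sqrt{2\ln N}$ is bounded [4, Section 28.6], $N\ge m/3$, and $L\le\sigma$. For $m\le4$ it suffices to use $K_m\ge0$. □

## 6. The maximum eigenvalue function

Let $F$ be a twice continuously differentiable map from $\mathbb R^n$ to the symmetric $m\times m$ matrices, and let $\phi(x)$ be the largest eigenvalue of $F(x)$. We suppose that, for every unit vector $q\in\mathbb R^m$, the function $q^TF(\cdot)q$ satisfies the Hessian bounds of Assumption 1.

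First order formulas are now functions of $x$, $F(x)$, $DF(x)$ and $w$. We define $K_m^{\rm eig}$ as we defined $K_m$, the formula being required to work for all quadratic $F$ such that $\phi(x)\to\infty$ as $\|x\|\to\infty$.

**Theorem 6.1.** *We have $K_m\le K_m^{\rm eig}\le\bar K$. In particular, the estimate of Theorem 5.5 holds also for $K_m^{\rm eig}$.*

**Proof.** The first inequality follows by restricting a formula to diagonal matrices.

For the second, let $\Delta$ be the set of positive semidefinite matrices $\Lambda$ of unit trace. In (9), replace $\lambda^Tf(x)$ by $\operatorname{tr}(\Lambda F(x))$ and $\nabla f(x)\lambda$ by the gradient of this function. Set

$$\Theta(\Lambda):=\frac1m\operatorname{tr}\vartheta(m\Lambda).$$

Then $1\le\Theta\le T$ on $\Delta$, and $\Theta(qq^T)=T$ for every unit vector $q$. We show that (7) and (15) remain valid when $\|\cdot\|_1$ is the trace norm.

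Choose a basis in which $\Lambda$ is diagonal, with eigenvalues $\lambda_i$. Let $s_i=m\lambda_i$ and $p_i=\vartheta'(s_i)$. By the Daleckii–Krein formula [2, Chapter V], for every symmetric matrix $Y$,

$$D^2\Theta(\Lambda)[Y,Y]=m\sum_{i,j}\frac{p_i-p_j}{s_i-s_j}Y_{ij}^2,$$

where the quotient is $\vartheta''(s_i)$ if $s_i=s_j$. The reciprocal of this quotient is the mean value of the convex function $p\mapsto2\mathrm e^{p^2}$ between $p_i$ and $p_j$. It is therefore at most $\vartheta(s_i)+\vartheta(s_j)$.

For any symmetric $S$ of operator norm at most one, the Cauchy–Schwarz inequality now gives

$$(\operatorname{tr}YS)^2\le D^2\Theta(\Lambda)[Y,Y]\cdot\frac2m\sum_i\vartheta(s_i)\sum_jS_{ij}^2\le2\Theta(\Lambda)\,D^2\Theta(\Lambda)[Y,Y].$$

Maximizing over $S$ proves (7).

By assumption, the symmetric matrix $D^2F(x)[v,d]-\gamma(v^Td)I$ has operator norm at most $L\|v\|\|d\|$. This proves (15) for directions of trace zero. Moreover, the Hessian of $\operatorname{tr}(\Lambda F(x))$ lies between $\alpha I$ and $\beta I$.

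The proofs of Sections 3 and 4 now apply with $qq^T$ in place of $e_i$ and $q^TFq$ in place of $f_i$. Hence the resulting formula is exact, and its gradient is $\bar K$-Lipschitz when $F$ is quadratic. □

## 7. Conclusions

Among exact functions computed from values and gradients at the current point, the least curvature that can be guaranteed on quadratic minimax problems grows like $\sqrt{\ln m}$. We have determined it up to an additive term independent of $m$ and $n$. Neither auxiliary variables nor the linear independence assumption reduce the leading term, and passing from a finite maximum to a largest eigenvalue does not increase it.

The growth is due to the restriction to first derivatives. For a quadratic problem, the Moreau envelope $\min_{\tilde x}\{\phi(\tilde x)+\sigma\|\tilde x-x\|^2\}$ is determined by the derivatives of order at most two at $x$, and its gradient is $2\sigma$-Lipschitz for every $m$.

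The lower bound is a worst case statement about a fixed formula. It does not exclude a better constant for parameters tuned to one problem, and it is not a bound on the complexity of algorithms. Each evaluation of the function (9) requires a smooth concave maximization on the simplex, and we have not studied its numerical performance. It would be of interest to find the corresponding optimal curvature for formulas of higher order on nonquadratic problems.
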